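\documentclass[11pt,letterpaper]{article}

\usepackage{amsmath,amsfonts,amssymb}
\usepackage{enumerate}
\usepackage{indentfirst}

\newtheorem{assumption}{\textbf{Assumption}}
\newtheorem{problem}{\textbf{Problem}}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{fact}{\textbf{Fact}}

\newcommand{\qed}{\hfill$\Box$\medskip}
\newcommand{\pf}{\noindent\textbf{Proof:} }
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{\bf Optimal transition time of an irreversible unbranched pathway: repeated just-in-time waves and an entropy law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the problem, posed by Klipp, Heinrich and Holzh\"utter, of converting a finite amount of substrate into product in minimal mean time. The $n$ irreversible reactions of an unbranched pathway share a fixed amount of enzyme. For $n\geq3$ and a class of kinetics containing Mass Action and Michaelis-Menten, we prove that every optimal control is an infinite sequence of waves, each activating enzymes in pathway order. The previously reported profile, one wave followed by constant enzyme levels, is therefore never optimal.

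For Mass Action kinetics the minimal time is $L\,(H+O(\ln(2+H)))$, where $L$ is the sum of the reaction time constants and $H$ is the Shannon entropy of their relative sizes. Constant enzyme levels need at least $Le^H$. For long pathways with comparable time constants we find the minimum up to $o(L)$. Finally, for Mass Action enzymes that are synthesized from zero with turnover time $D$, the minimum is within absolute constant factors of $L(1+H)+\sqrt{\tau_cD}$, where $\tau_c$ is the best time at constant enzyme levels. If $H\to\infty$ and the second term dominates, transcribing one gene at a time in pathway order is asymptotically optimal.
\end{abstract}

\section{Introduction}

A cell can hold only a limited amount of enzyme, so the speed of a metabolic pathway depends on how this amount is shared among the reactions over time. Klipp, Heinrich and Holzh\"utter \cite{klipp} asked which sharing minimizes the \emph{transition time} of an irreversible unbranched pathway, that is, the mean time in which a substrate molecule becomes product. Their computations predicted that enzymes appear in the order of the reactions. Such just-in-time patterns were then observed in amino acid biosynthesis \cite{zaslaver}, and the problem has become a standard example of optimal control in biology \cite{banga}.

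The profiles in \cite{klipp} were obtained with finitely many switchings. They consist of one wave of activation and a last phase in which all enzymes are present. Bartl, Li and Schuster \cite{bartl10} treated the Mass Action case with Pontryagin's principle and also obtained a last phase with all enzymes active, while \cite{oy07} derived a bang-bang property under additional assumptions. Oyarz\'un, Ingalls, Middleton and Kalamatianos \cite{oy08,oy09} replaced the transition time by the time and enzyme needed to reach a prescribed flux. For that problem they showed that one wave is optimal, for any length and general monotone kinetics, and they proposed enzyme production dynamics as an extension. That extension has been explored numerically \cite{bartl13,hijas}. Benefits of periodic enzyme levels have been found for other objectives in \cite{tannenbaum,liebermeister}.

To our knowledge, these works leave open both the form of the true minimizer of the transition time and the amount of time that enzyme timing can save. We obtain three results.

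(a) For $n\geq3$ reactions with kinetics satisfying Assumption \ref{ass}, which covers Mass Action and Michaelis-Menten, every optimal control consists of infinitely many just-in-time waves. Only the last two enzymes can ever be present together (Theorem \ref{thm:waves}).

(b) For Mass Action and Michaelis-Menten kinetics we give upper and lower bounds on the minimum in terms of the entropy of the reaction time constants (Theorem \ref{thm:entropy}). We sharpen them to an asymptotic expansion for long pathways with comparable time constants and bounded saturation (Theorem \ref{thm:sharp}). For $n$ Mass Action reactions with unit rate constants the minimum is $n(\ln n+\ln\ln n+c_*+o(1))$. One wave followed by constant levels needs $(2+o(1))\,n\ln n$, and constant levels need $n^2$.

(c) For Mass Action kinetics with enzyme synthesis and turnover, we determine the minimum up to absolute constant factors for all parameter values. When the entropy tends to infinity we also find the leading constant for slow and for fast turnover (Theorem \ref{thm:dyn}).

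The proof of (a) writes the cost as a line integral and exchanges pieces of the path. Two of its steps adapt classical ideas, namely Goh's second order condition \cite{goh} and Miele's use of Green's theorem \cite{miele}. The proofs of (b) and (c) follow a single molecule through the pathway.

\section{Preliminaries}\label{sec:prel}

We collect the probabilistic tools used later. Let $\lambda_1,\ldots,\lambda_n$ be bounded nonnegative measurable functions on $[0,\infty)$ with infinite integrals. Take independent Poisson processes, called \emph{clocks}, with these intensities. A molecule starts in pool $1$ and moves from pool $i$ to pool $i+1$ at the first ring of clock $i$ after its arrival. Let $T_i$ be the time of this move, and put $T_0=0$ and $T=T_n$. The following properties are standard.
\begin{enumerate}[(a)]
\item The probabilities $\pi_i(t)$ of being in pool $i$ satisfy $\dot\pi_i=\lambda_{i-1}\pi_{i-1}-\lambda_i\pi_i$, with no inflow for $i=1$.
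\item The variables $\int_{T_{i-1}}^{T_i}\lambda_i\,dt$ are independent and exponential with mean $1$.
\item Adding rings, or starting further downstream, cannot increase $T$.
\end{enumerate}

We write $X_1,X_2,\ldots$ for independent exponential variables of mean $1$. Since $\E e^{yX_i}=1/(1-y)$ for $y<1$,
\begin{align}
\E e^{yX_i}\leq e^{y/(1-y)}\quad(0\leq y<1),\qquad \E e^{-yX_i}\leq e^{-y+y^2/2}\quad(y\geq0).\label{eq:mgf}
\end{align}
We also use the maximal inequality in the form applied to queues by Kingman \cite{kingman}. If $\Delta_1,\Delta_2,\ldots$ are independent, $\theta>0$ and $\E e^{\theta\Delta_l}\leq1$ for all $l$, then for $y>0$
\begin{align}
\Prob\Big(\sup_k\,(\Delta_1+\cdots+\Delta_k)>y\Big)\leq e^{-\theta y}.\label{eq:maximal}
\end{align}

\section{Problem formulation}

\subsection{General setup}

Consider $n$ consecutive irreversible reactions. Reaction $i$ consumes a metabolite of concentration $x_i$ and is catalyzed by an enzyme of concentration $u_i$. The last reaction yields the product. Initially only the substrate is present, at concentration $C>0$:
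\begin{align}
\dot x_i=v_{i-1}-v_i,\qquad v_i=w_i(x_i)u_i,\qquad v_0=0,\qquad x(0)=(C,0,\ldots,0).\label{eq:ode}
\end{align}
We measure enzymes as fractions of the available total. A control is thus a measurable function on $[0,\infty)$ with values in
\[
\mathcal U=\Big\{u\in\mathbb R^n:\ u_i\geq0,\ \sum_iu_i\leq1\Big\}.
\]
Controls that agree almost everywhere are identified.

\begin{assumption}\label{ass}$\,$
\begin{enumerate}
\item[1A] Each $w_i$ is twice continuously differentiable on $[0,C]$, with $w_i(0)=0$ and $w_i'>0$ on $[0,C]$.
\item[1B] The function $x\,w_n'(x)/w_n(x)^2$ is nonincreasing on $(0,C]$.
\end{enumerate}
\end{assumption}

Both conditions hold for the rate laws
\begin{align}
w_i(x)=\frac{x}{\ell_i+b_ix},\qquad \ell_i>0,\quad b_i\geq0.\label{eq:mm}
\end{align}
These are Mass Action laws if $b_i=0$, and otherwise Michaelis-Menten laws with Michaelis constant $\ell_i/b_i$. Some condition at $x=0$ is needed: with a Hill coefficient of at least $2$ in the first reaction, the cost below is infinite for every control.

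For the laws \eqref{eq:mm} we call $\ell_i$ the time constant of reaction $i$, and we define
\begin{align}
L=\sum_i\ell_i,\qquad p_i=\frac{\ell_i}{L},\qquad H=\sum_ip_i\ln\frac1{p_i},\qquad B=C\sum_ib_i.\label{eq:LH}
\end{align}

\subsection{Optimal control problem}

Let $m(t)=\sum_ix_i(t)$ be the amount of material that has not yet become product. The transition time is
\begin{align}
\tau(u)=\frac1C\int_0^\infty m(t)\,dt.\label{eq:tau}
\end{align}

\begin{problem}\label{prob}
For the system \eqref{eq:ode}, find the infimum $\tau^*$ of \eqref{eq:tau} over all controls, and the controls that attain it.
\end{problem}

With Mass Action kinetics this is the problem of \cite{klipp}. In that case $x_i/C=\pi_i$ for the clocks $\lambda_i=u_i/\ell_i$, and $\tau(u)=\E T$. A finite transition time forces every $\lambda_i$ to have infinite integral. A constant control gives $\tau=\sum_i\ell_i/u_i$, so the best constant control is the familiar square root allocation, with value
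\begin{align}
\tau_c=\Big(\sum_i\sqrt{\ell_i}\Big)^2=L\Big(\sum_ip_i\,p_i^{-1/2}\Big)^2\geq Le^H.\label{eq:const}
\end{align}
The last step is Jensen's inequality.

\section{Properties of the optimal solution}

A \emph{wave starting at $j$} is a bounded time interval made of consecutive phases of positive length on which
\[
u_j=1,\quad u_{j+1}=1,\quad\ldots,\quad u_{n-1}=1,\quad u_n=1,
\]
in this order. One further phase, the \emph{hand-over}, may be inserted between the last two. On it $u_{n-1}$ and $u_n$ are positive, their sum is $1$, and
\begin{align}
m\,w_n'(x_n)\,w_{n-1}(x_{n-1})=w_n(x_n)^2.\label{eq:handover}
\end{align}

\begin{theorem}\label{thm:waves}
Let $n\geq3$ and let Assumption \ref{ass} hold. Then Problem \ref{prob} has an optimal control. Every optimal control is a concatenation of infinitely many waves, of which finitely many meet any bounded time interval. Each wave starts at an index $j\leq n-2$. The first wave, and infinitely many later ones, start at $j=1$.
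\end{theorem}

The proof is given in Appendix \ref{app:waves}.

In particular, no control with finitely many switchings is optimal, and neither is a control with a phase in which all enzymes are present. For $n=3$ the optimal order is $1,2,3,1,2,3,\ldots$, apart from hand-overs.

The reason can be seen from the cost. Time spent on any reaction is charged in proportion to $m$, and only reaction $n$ lowers $m$. This favors running reaction $n$ before the others. For reaction $n-1$ there is an opposite effect, because it supplies the substrate of reaction $n$, and \eqref{eq:handover} says that the two effects cancel. For a reaction further upstream there is no such direct effect, so it cannot share the budget with reaction $n$. A pathway with $n=2$ has no reaction of this kind. For two equal Mass Action reactions, \eqref{eq:handover} reads $x_1(x_1+x_2)=x_2^2$, which gives the Golden section discussed in \cite{bartl10}.

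We turn to the optimal value. Below, $\gamma=0.577\ldots$ is Euler's constant.

\begin{theorem}\label{thm:entropy}
For every $n\geq1$ and all rate laws of the form \eqref{eq:mm},
\[
L(H+\gamma)+\tfrac12B\ \leq\ \tau^*\ \leq\ L\big(H+\ln(2+H)+1.3\big)+B.
\]
\end{theorem}

For Mass Action kinetics, $L$ is the transition time that would result if every reaction had the whole budget all the time. By \eqref{eq:const}, a constant sharing multiplies this time by at least $e^H$. An optimally timed sharing multiplies it by about $H$.

To close the gap between the two bounds for long pathways, define
\begin{align}
c_*=1+\inf\ \sum_{k=1}^r(y_k-y_{k-1})\ln(y_1+\cdots+y_k),\label{eq:cstar}
\end{align}
where the infimum runs over all $r\geq1$ and all $0=y_0<y_1<\cdots<y_r=1$. The sum is at least $\int_0^1\ln y\,dy=-1$, and it is less than $-0.2$ for $(y_1,y_2,y_3)=(0.04,0.35,1)$. Hence $0\leq c_*<0.8$.

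\begin{theorem}\label{thm:sharp}
Consider a sequence of pathways with rate laws \eqref{eq:mm} and $n\to\infty$. Assume that $\ln(\max_i\ell_i/\min_i\ell_i)=o(\ln n)$ and that $\max_iCb_i/\ell_i$ stays bounded. Then
\[
\tau^*=L\big(H+\ln H+c_*+o(1)\big)+B.
\]
\end{theorem}

\begin{corollary}\label{cor}
Let $\ell_i=1$ and $b_i=0$ for all $i$. As $n\to\infty$,
\[
\tau^*=n\big(\ln n+\ln\ln n+c_*+o(1)\big).
\]
Among controls that give the whole budget to enzymes $1,\ldots,n$ in turn, for nonnegative durations, and are constant afterwards, the infimum of $\tau$ is $(2+o(1))\,n\ln n$.
\end{corollary}

These three statements are proved in Appendix \ref{app:value}. The corollary shows that the later waves in Theorem \ref{thm:waves} matter at leading order.

The control that we construct for Theorem \ref{thm:sharp} also explains \eqref{eq:cstar}. A first wave converts almost all the substrate and leaves small residues along the pathway. These are collected by waves that start further and further upstream and cover the final fractions $y_1,y_2,\ldots$ of the pathway. A residue first reached by the $k$th of these waves waits for a time proportional to $y_1+\cdots+y_k$. This is the cost structure of online bidding \cite{chrobak}, here with a logarithmic average in place of a worst case ratio.

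\section{About pathways with enzyme production dynamics}

So far enzyme could be moved between reactions instantly. We now let the cell control only the synthesis rates $r_i$, which share a fixed capacity:
\begin{align}
D\,\dot u_i=r_i-u_i,\qquad u(0)=0,\qquad r(t)\in\mathcal U.\label{eq:enz}
\end{align}
Here $D>0$ is the turnover time set by dilution and degradation. Let $\tau_D^*$ be the infimum of \eqref{eq:tau} over all measurable $r$. A program is \emph{sequential} if it periodically repeats the phases $r_1=1,\ r_2=1,\ \ldots,\ r_n=1$, followed by a pause.

\begin{theorem}\label{thm:dyn}
Assume Mass Action kinetics. There is an absolute constant $A$ such that, for all $n$, all $\ell_i>0$ and all $D>0$,
\begin{align}
\tfrac1{10}\Big(L(1+H)+\sqrt{\tau_cD}\Big)\ \leq\ \tau_D^*\ \leq\ A\Big(L(1+H)+\sqrt{\tau_cD}\Big).\label{eq:dyn}
\end{align}
A sequential program satisfies the upper bound. Moreover, the following hold along any sequence of pathways and turnover times with $H\to\infty$.
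\begin{enumerate}[(a)]
\item If $\sqrt{\tau_cD}/(LH)\to\infty$, then $\tau_D^*=(1+o(1))\sqrt{\tau_cD}$, and sequential programs achieve this value.
\item If $\sqrt{\tau_cD}/(LH)\to0$, then $\tau_D^*=(1+o(1))LH$.
\end{enumerate}
\end{theorem}

The proof is given in Appendix \ref{app:dyn}.

In case (a), the best possible time is the geometric mean of the turnover time and the best time at constant enzyme levels. Just-in-time transcription achieves it, although many enzymes are then present together. For $n\geq2$ reactions with $\ell_i=1$, the optimum is of order $n(\ln n+\sqrt D)$. Constant synthesis rates give $u_i\leq r_i$ and hence $\tau\geq n^2$. Timing therefore gains an unbounded factor whenever $n\to\infty$ and $D=o(n^2)$.

Our construction for (b) transcribes groups of consecutive genes together, whereas the one for (a) transcribes single genes. Both kinds of program appear in the numerical study \cite{bartl13}.

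\section{Concluding remarks}

For irreversible unbranched pathways with $n\geq3$ and the kinetics of Assumption \ref{ass}, the sequential order proved in \cite{oy08} survives under the original objective of \cite{klipp}, but the sequence must be repeated without end. For Mass Action kinetics, the order of magnitude of the best transition time is now known for all rate constants and turnover times. Theorem \ref{thm:waves} does not give the durations of the phases, the starting index of each wave when $n\geq4$, or uniqueness. The leading constant in Theorem \ref{thm:dyn} also remains undetermined when the two terms are comparable.

\appendix

\section{Proof of Theorem \ref{thm:waves}}\label{app:waves}

\subsection*{Existence and the cost of a path}

This subsection holds for all $n\geq1$. Assumption 1A gives $w_i(x)\geq cx$ for some $c>0$. As $\int_0^\infty v_i\,dt\leq C$, the control $u_i=1/n$ has finite cost. A minimizing sequence has a subsequence along which the controls converge weak-$*$ and the trajectories converge locally uniformly. The limit solves \eqref{eq:ode}, which is affine in $u$, and it is optimal by Fatou's lemma.

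Introduce the extents $\xi_i(t)=\int_0^tv_i$ for $1\leq i\leq n$, and put $\xi_0\equiv C$. Then
\[
x_i=\xi_{i-1}-\xi_i,\qquad m=C-\xi_n.
\]
Since $\dot x_i\geq-c'x_i$ for some $c'$, a positive concentration stays positive. It follows that $x_i(t)>0$ exactly when $\xi_{i-1}(t)>0$. In particular $x_1>0$ always, and $x_n(t)>0$ implies that all $x_i(t)$ are positive. If the cost is finite, then $\xi_i(t)\to C$ for all $i$.

Put $a_i=1/w_i$, a strictly decreasing function on $(0,C]$, and consider the form
\begin{align}
\omega=\sum_{i=1}^n\omega_i\,d\xi_i,\qquad \omega_i=(C-\xi_n)\,a_i(\xi_{i-1}-\xi_i).\label{eq:omega}
\end{align}
Along a trajectory, $a_i\dot\xi_i=u_i$ where $x_i>0$, and we read this product as $0$ where $x_i=0$. Hence $\int\omega\leq\int m\,dt$. Equality holds exactly when no enzyme is wasted, meaning that $\sum_iu_i=1$ and $u_i=0$ where $x_i=0$.

Conversely, take a Lipschitz path with nondecreasing coordinates, with $x\geq0$, and with $\sum_i\int a_i\,d\xi_i$ locally finite. Parametrized by this sum, it is a trajectory without waste, and $\int m\,dt=\int\omega$. The system is autonomous, so a change in the duration of one piece does not affect the cost of the remainder. Consequently \emph{an optimal control wastes no enzyme, and no piece of its path can be replaced by another such piece with the same end points and a smaller value of $\int\omega$.} We call this value the cost of the piece.

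\subsection*{Exchange arguments}

Let $n\geq3$ and fix an optimal control. Reaction $i$ is \emph{active} in an interval if $\xi_i$ is not constant there. Let $Z_i$ be the support of the measure $d\xi_i$. It is unbounded and has no isolated points.

\begin{fact}\label{f:sort}
If reaction $n$ is inactive in $[\alpha,\beta]$ and reactions $i-1$ and $i$ are both active there, then within this interval $i-1$ ends before $i$ begins.
\end{fact}

\pf Here $m$ is constant. Perform the same increments in the order $1,2,\ldots,n-1$. At each value of $\xi_i$, reaction $i$ now sees the concentration $\xi_{i-1}(\beta)-\xi_i$, which is at least the original one. The cost strictly decreases unless $\xi_{i-1}(t)=\xi_{i-1}(\beta)$ for $d\xi_i$-almost every $t\in[\alpha,\beta]$. \qed

\begin{fact}\label{f:start}
Let $\sigma=\min Z_n$. Then all concentrations are positive on $[\sigma,\infty)$.
\end{fact}

\pf It suffices to show $x_n(\sigma)>0$. Suppose not, and fix $\beta>\sigma$. For small $\delta>0$, replace $\xi_n$ by $(\xi_n-\delta)^+$ on $[\sigma,\beta]$, and then run $\delta$ units of reaction $n$ alone. No concentration is lowered and $m$ is raised by at most $\delta$. The retained increments therefore cost at most $\delta(\beta-\sigma)$ more. The appended piece costs $O(\delta)$, since $x_n(\beta)>0$. The deleted units were run at concentrations $x_n$ that tend to $0$ with $\delta$, so their cost divided by $\delta$ tends to infinity. This contradicts optimality. \qed

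\begin{fact}\label{f:goh}
Let $t_0\geq\sigma$ and $j\leq n-2$. Some neighborhood of $t_0$ contains no times $t_1<t_2<t_3<t_4$ with $t_1,t_3\in Z_j$ and $t_2,t_4\in Z_n$.
\end{fact}

\pf Suppose such times lie in $I=(t_0-\varepsilon,t_0+\varepsilon)$, with $\varepsilon$ so small that all concentrations are bounded away from zero on $I$. Choose disjoint open intervals $I_1,\ldots,I_4\subset I$ around them. Let $\varphi$ rise from $0$ to $1$ on $I_1$ and return to $0$ on $I_3$, in each case at a rate proportional to $\dot\xi_j$, and let it be constant on the remaining intervals. Define $\psi$ in the same way from $I_2$, $I_4$ and $\dot\xi_n$.

Replace $\xi_j$ by $\xi_j+\delta\varphi$ and $\xi_n$ by $\xi_n+\eta\psi$. For small $\delta,\eta$ of either sign, this is an admissible path with the same end points. Its cost $F(\delta,\eta)$ on $I$ has a local minimum at the origin. Write $\partial_i=\partial/\partial\xi_i$. Since $\xi$ has total variation $O(\varepsilon)$ on $I$, at the origin
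\begin{align*}
F_{\delta\delta}&=2\int\partial_j\omega_j\,\varphi\,d\varphi+O(\varepsilon),\qquad
F_{\eta\eta}=2\int\partial_n\omega_n\,\psi\,d\psi+O(\varepsilon),\\
F_{\delta\eta}&=\int\partial_n\omega_j\,\psi\,d\varphi+\int\partial_j\omega_n\,\varphi\,d\psi+O(\varepsilon).
\end{align*}
The coefficients vary by $O(\varepsilon)$ on $I$, and $\varphi,\psi$ have total variation $2$. Moreover $\int\varphi\,d\varphi=\int\psi\,d\psi=0$ and $\int\psi\,d\varphi=-1$. As $j\leq n-2$, \eqref{eq:omega} gives $\partial_j\omega_n=0$ and $\partial_n\omega_j=-a_j$. Thus
\[
F_{\delta\delta}=O(\varepsilon),\qquad F_{\eta\eta}=O(\varepsilon),\qquad F_{\delta\eta}=a_j(x_j(t_0))+O(\varepsilon),
\]
with constants independent of $\varphi$ and $\psi$. For small $\varepsilon$ the Hessian has negative determinant, a contradiction. \qed

By Fact \ref{f:goh}, $Z_n$ and $Z_1\cup\cdots\cup Z_{n-2}$ cannot both accumulate at $t_0$ from the same side. By compactness:
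\begin{itemize}
\item[$(\ast)$] $[0,\infty)$ is a locally finite union of intervals, in each of which either reaction $n$ is inactive, or all of the reactions $1,\ldots,n-2$ are inactive.
\end{itemize}
A \emph{gap} is a component $(\alpha,\beta)$ of $(0,\infty)\setminus Z_n$. Gaps are bounded. Reaction $n$ is active in every right neighborhood of $\beta$ and, if $\alpha>0$, in every left neighborhood of $\alpha$.

\begin{fact}\label{f:gap}
Every gap consists of consecutive phases $u_j=1,\ldots,u_{n-1}=1$ of positive length, for some $j\leq n-1$. In the first gap $(0,\sigma)$ we have $j=1$.
\end{fact}

\pf By Fact \ref{f:sort}, it is enough to show that the set of active reactions is $\{j,\ldots,n-1\}$. For the first gap this holds with $j=1$, since $x_n(\sigma)>0$. Let $(\alpha,\beta)$ be another gap.

Suppose reaction $n-1$ is inactive in it. Then $m$ and $x_n$ are constant on $[\alpha,\beta]$. Move the first $\delta$ units of reaction $n$ after $\beta$ to the time $\alpha$. These units were run within a time $o(1)$ of $\beta$ as $\delta\to0$, so their cost changes by $o(\delta)$. All other reactions see the same concentrations as before. They also see a value of $m$ that is nowhere larger, and is smaller by $\delta$ throughout the gap. This saves at least $\delta(\beta-\alpha)$, a contradiction.

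Suppose next that some $i\leq n-3$ is active in the gap and $i+1$ is not. By $(\ast)$, only $n-1$ and $n$ can be active in some interval $(\beta,\beta+\varepsilon)$. Postpone all the activity of $i$ in the gap to the time $\beta+\varepsilon$. The variable $\xi_i$ occurs only in $\omega_i$ and $\omega_{i+1}$, so the costs of the other reactions are unchanged. Reaction $i$ sees concentrations at least as high as before and a strictly smaller $m$. This is again a contradiction. \qed

Call a gap \emph{long} if its index $j$ is at most $n-2$.

\begin{fact}\label{f:end}
A long gap $(\alpha,\beta)$ with $\alpha>0$ is immediately preceded by a phase $u_n=1$.
\end{fact}

\pf By $(\ast)$, only $n-1$ and $n$ can be active just before $\alpha$. Suppose $n-1$ is active in every left neighborhood of $\alpha$. Let $t'$ be the start of the phase $u_{n-1}=1$ in the gap. Reaction $n-2$ has run in between, so $x_{n-1}(t')>x_{n-1}(\alpha)$.

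Postpone the last $\delta$ units of reaction $n-1$ before $\alpha$ to the time $t'$. They were run within a time $o(1)$ of $\alpha$. Hence only $o(1)$ units of reaction $n$ see a changed concentration. The change is at most $\delta$, so this costs $o(\delta)$. The postponed units save
\[
\delta\,m(\alpha)\big[a_{n-1}(x_{n-1}(\alpha))-a_{n-1}(x_{n-1}(t'))\big]+o(\delta).
\]
The bracket is positive, a contradiction. \qed

By $(\ast)$ and Fact \ref{f:gap}, the long gaps are locally finite and contain all the activity of reactions $1,\ldots,n-2$. Since $Z_1$ is unbounded, infinitely many of them have $j=1$. It remains to describe the control between two consecutive long gaps.

Let $I$ be a compact interval that begins inside the last phase of one long gap and ends where the next long gap begins. On $I$ all concentrations are positive and only $\xi_{n-1}$ and $\xi_n$ vary. The control begins with a phase $u_{n-1}=1$ and, by Fact \ref{f:end}, ends with a phase $u_n=1$. Define
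\begin{align*}
\kappa&=\partial_n\omega_{n-1}-\partial_{n-1}\omega_n=m\,|a_n'(x_n)|-a_{n-1}(x_{n-1})\\
&=x_n|a_n'(x_n)|\Big(1+\frac{C-\xi_{n-1}}{x_n}\Big)-a_{n-1}(x_{n-1}).
\end{align*}
Assumption 1B says that $x|a_n'(x)|$ is nonincreasing. Since $C-\xi_{n-1}>0$, the last expression shows that
\begin{align}
\partial_{n-1}\kappa<0<\partial_n\kappa.\label{eq:kappa}
\end{align}

Consider a small rectangle in the $(\xi_{n-1},\xi_n)$ plane on which $\kappa>0$. By Green's theorem, the unique cheapest nondecreasing path between its extreme corners runs reaction $n-1$ first and reaction $n$ second. So on a component of $\{t\in I:\kappa>0\}$, the switchings are isolated and all go from $n-1$ to $n$. The component thus consists of a phase $u_{n-1}=1$ followed by a phase $u_n=1$, either of which may be empty. On a component of $\{\kappa<0\}$ the order is reversed.

In both cases, by \eqref{eq:kappa}, $|\kappa|$ strictly decreases in the first phase and strictly increases in the second. Therefore $\kappa$ cannot vanish at both ends of a component, and if it vanishes at one end, the component is a single phase. It follows that the zero set of $\kappa$ in $I$ is empty, a point or an interval. In the first two cases $I$ consists of a phase $u_{n-1}=1$ and a phase $u_n=1$. In the third case these two phases are separated by an interval on which $\kappa=0$. This equation is \eqref{eq:handover}, and differentiating it and using \eqref{eq:kappa} shows that both enzymes are positive there.

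Hence the interval from the start of one long gap to the start of the next is a wave with $j\leq n-2$. This proves Theorem \ref{thm:waves}. \qed

\section{Proofs of Theorems \ref{thm:entropy} and \ref{thm:sharp} and Corollary \ref{cor}}\label{app:value}

For the laws \eqref{eq:mm} we have $a_i(x)=\ell_i/x+b_i$. Take a path from $0$ tending to $(C,\ldots,C)$ and run it without waste. By \eqref{eq:omega}, its transition time is
\begin{align}
\tau=\tau^0+\frac1C\sum_ib_i\int m\,d\xi_i,\label{eq:split}
\end{align}
where $\tau^0$ is the transition time of the same path under the Mass Action laws $x/\ell_i$. Since $C-\xi_i\leq m\leq C$, the last term lies between $B/2$ and $B$. We therefore work with Mass Action kinetics and the clocks of Section \ref{sec:prel}, and return to \eqref{eq:split} where needed.

The \emph{exposure} of reaction $i$ in a time interval is the integral $s_i$ of $u_i$ over it. Clock $i$ is silent in the interval with probability $e^{-s_i/\ell_i}$.

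\begin{fact}\label{f:gumbel}
If the exposures in an interval satisfy $\sum_is_i\leq t$, then the probability that all clocks ring in it is at most $\exp(-e^{H-t/L})$.
\end{fact}

\pf The probability is $\prod_i(1-e^{-s_i/\ell_i})\leq\exp(-\sum_ie^{-s_i/\ell_i})$. By Jensen's inequality,
\[
\sum_ie^{-s_i/\ell_i}=\sum_ip_i\exp\Big(\ln\frac1{p_i}-\frac{s_i}{\ell_i}\Big)\geq e^{H-t/L}.
\]
\qed

\subsection*{Proof of Theorem \ref{thm:entropy}}

The event $T\leq t$ requires every clock to ring in $[0,t]$. So for every control
\begin{align}
\Prob(T\leq t)\leq\exp(-e^{H-t/L}).\label{eq:gumbel}
\end{align}
The right side is the distribution function of a Gumbel variable with mean $L(H+\gamma)$. Together with \eqref{eq:split}, this gives the lower bound.

For the upper bound put $h=1+H$, and repeat periodically the phases $u_1=1,\ldots,u_n=1$ with durations $s_i=\ell_i\ln(1+h/p_i)$. The period is at most $L(H+\ln(1+h))$. A molecule in pool $i$ fails to move during phase $i$ with probability $p_i/(p_i+h)$, so it fails there $p_i/h$ times on average. Each failure costs one more period. The mean number of periods used is thus $1+1/h$, and
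\[
\E T\leq L\Big(1+\frac1{1+H}\Big)\big(H+\ln(2+H)\big).
\]
The inequality $\ln y\leq1+y/e^2$ gives $H+\ln(2+H)\leq1.3\,(1+H)$. Now apply \eqref{eq:split}. \qed

\subsection*{Proof of Theorem \ref{thm:sharp}}

Scale time so that $L=1$ and $\ell_i=p_i$. The hypotheses give $H\to\infty$, $B=O(1)$, and
\begin{align}
\ln(1/p_i)=(1+o(1))H\quad\text{uniformly in }i.\label{eq:unif}
\end{align}
In particular $\max_ip_i\to0$. Let $z_i=\sum_{j\geq i}p_j$ measure the distance from pool $i$ to the product.

\medskip
\noindent\emph{Upper bound.} Fix a sequence as in \eqref{eq:cstar}, and put $Y_k=y_1+\cdots+y_k$. Say that $i$ is in zone $k$ if $y_{k-1}<z_i\leq y_k$. First run all the reactions in order, giving reaction $i$ in zone $k$ the time $p_i\ln(HY_k/p_i)$. This takes
\[
H+\ln H+\sum_k(y_k-y_{k-1})\ln Y_k+o(1),
\]
and leaves the molecule in pool $i$ with probability at most $p_i/(HY_k)$.

Next, for $k=1,\ldots,r$, run in order the reactions with $z_i\leq y_k$, each for the time $p_i\ln(H/p_i)$. Repeat the last of these waves forever. By \eqref{eq:unif}, wave $k$ lasts $(y_k+o(1))H$. With probability at least $1-1/H$ all its clocks ring, and it then converts any molecule in zones $1,\ldots,k$. A molecule left in zone $k$ therefore needs a further mean time of at most $(Y_k+o(1))H$. These times add at most $1+o(1)$ to $\E T$. Taking the infimum over sequences and using \eqref{eq:split} proves the upper bound.

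\medskip
\noindent\emph{Lower bound.} We first show that no control collects residues better than waves of this kind. Given a control of finite cost and a time $t_*$, let $R_i$ be the mean time to conversion of a molecule placed in pool $i$ at time $t_*$. By property (c), $R_i$ is nonincreasing in $i$. As $u_j\leq1$, we have $R_i\geq z_i$. Theorem \ref{thm:entropy}, applied to reactions $i,\ldots,n$, and \eqref{eq:unif} give, for large $n$,
\[
R_i\geq\sum_{j\geq i}p_j\ln\frac{z_i}{p_j}\geq z_i\Big(\frac H2+\ln z_i\Big).
\]
Hence
\begin{align}
R_i\geq z_iH/4\qquad\text{if }z_i\geq e^{-H/4}.\label{eq:Rcrude}
\end{align}

\begin{fact}\label{f:repair}
Uniformly in the control and in $t_*$, we have $\sum_ip_i\ln(R_i/H)\geq c_*-1-o(1)$.
\end{fact}

\pf Fix an integer $M\geq2$ and count time from $t_*$. For $c=1,\ldots,M$, let block $c$ consist of the reactions with $(c-1)/M<z_i\leq c/M$, so that block $1$ is next to the product. Each block has total time constant $1/M+o(1)$. By \eqref{eq:unif}, regarded as a pathway of its own, it has entropy $(1+o(1))H$.

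The exposure of a block is the sum of the exposures of its reactions. Put $\Lambda=(1-1/M)H/M$. Apply Fact \ref{f:gumbel} to a block, conditionally on the time at which the molecule enters it. With probability $1-o(1)$, the molecule does not leave before the block has received a further exposure $\Lambda$.

We compare the molecule with a deterministic system. For $c=1,\ldots,M-1$, place token $c$ in block $c$. Each block has a counter, initially zero, which accumulates the exposure of the block while the block holds a token. When the counter reaches $\Lambda$, all tokens in the block depart to the next block downstream, or exit if the block is block $1$, and the counter is reset. A token arriving at that same instant stays. Let $d_c$ be the exit time of token $c$. It is finite because all total exposures are infinite.

A token departs at the latest when its block has received exposure $\Lambda$ since its arrival. By induction over the blocks $c,c-1,\ldots,1$, with probability $1-o(1)$ a molecule started in block $c+1$ leaves each of them no earlier than token $c$. Therefore
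\begin{align}
R_i\geq(1-o(1))\,d_c\qquad\text{for $i$ in block }c+1.\label{eq:token}
\end{align}

Tokens never overtake each other, and tokens that meet stay together. They thus exit in successive groups $\{c_{k-1}+1,\ldots,c_k\}$, where $0=c_0<c_1<\cdots<c_r=M-1$. Token $c_l$ takes part in $c_l$ departures, and tokens of different groups never share a departure. Each departure uses an exposure $\Lambda$ that is counted for no other departure. The total exposure of all blocks grows at rate at most $1$. Hence, for $c$ in group $k$,
\[
d_c\geq\Lambda(c_1+\cdots+c_k)=(1-1/M)^2\,H\,(y_1+\cdots+y_k),\qquad y_l=\frac{c_l}{M-1}.
\]
By \eqref{eq:token} and \eqref{eq:cstar}, blocks $2,\ldots,M$ contribute at least
\[
(1-1/M)\big[c_*-1+2\ln(1-1/M)\big]-o(1)
\]
to $\sum_ip_i\ln(R_i/H)$. The error is uniform because only finitely many sequences $(c_k)$ are possible for fixed $M$.

In block $1$ use \eqref{eq:Rcrude}, or $R_i\geq z_i$ when $z_i<e^{-H/4}$. Its contribution is at least
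\[
\int_0^{1/M}\ln(z/4)\,dz-e^{-H/4}\ln H.
\]
Letting $n\to\infty$ and then $M\to\infty$ completes the proof. \qed

Now take the path of an optimal control and run it under Mass Action kinetics. Then $\E T=\tau^0\leq\tau^*\leq H+O(\ln H)$. Choose $t_*$ with $\Prob(T\leq t_*)=1/H$. By \eqref{eq:gumbel}, $\Prob(T\leq H-\ln H)\leq e^{-H}$. This and Markov's inequality give
\[
H-\ln H<t_*\leq H+O(\ln H).
\]
It follows that $\E(t_*-T)^+\leq He^{-H}+O(\ln H)/H=o(1)$. Writing $\rho=\E(T-t_*)^+$, we obtain
\begin{align}
\tau^0=t_*+\rho-o(1),\qquad \rho=O(\ln H).\label{eq:rho}
\end{align}
If $T_i>t_*$, the molecule is in one of the pools $1,\ldots,i$ at time $t_*$. Hence $\Prob(T_i>t_*)R_i\leq\rho$, and \eqref{eq:Rcrude} yields
\begin{align}
\Prob(T_i>t_*)=o(1)\qquad\text{uniformly for }z_i\geq H^{-1/2}.\label{eq:passed}
\end{align}

Let $s_i$ be the exposure of reaction $i$ in $[0,t_*]$, and let $Q_i$ be the probability that clocks $1,\ldots,i-1$ all ring in this interval. With probability $Q_ie^{-s_i/p_i}$, the silent clock of smallest index is clock $i$. In that event the molecule has not passed pool $i$ at time $t_*$. The clocks after $t_*$ are independent of the past, so $\rho\geq\sum_iQ_ie^{-s_i/p_i}R_i$. Also $t_*\geq\sum_is_i$. For $p,K>0$ and all real $s$ we have $s+Ke^{-s/p}\geq p(1+\ln(K/p))$. Therefore
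\begin{align}
t_*+\rho&\geq\sum_ip_i\Big(1+\ln\frac{Q_iR_i}{p_i}\Big)\nonumber\\
&=H+\ln H+1+\sum_ip_i\ln\frac{R_i}H+\sum_ip_i\ln Q_i.\label{eq:main}
\end{align}

The last sum tends to zero. Indeed, $Q_i\geq\Prob(T_i\leq t_*)$, so \eqref{eq:passed} covers the indices with $z_i\geq H^{-1/2}$. The other indices have total weight at most $H^{-1/2}$ and satisfy $Q_i\geq1/H$. Now \eqref{eq:rho}, \eqref{eq:main} and Fact \ref{f:repair} give
\[
\tau^0\geq H+\ln H+c_*-o(1).
\]

Finally, for $z_i\geq H^{-1/2}$,
\[
\int m\,d\xi_i\geq m(t_*)\,\xi_i(t_*)=C^2(1-1/H)\,\Prob(T_i\leq t_*)=(1-o(1))C^2.
\]
The remaining indices contribute $O(H^{-1/2})$ to $B$, because $Cb_i=O(p_i)$. So the last term in \eqref{eq:split} is $B-o(1)$, and the theorem follows. \qed

\subsection*{Proof of Corollary \ref{cor}}

The first statement is Theorem \ref{thm:sharp} with $L=n$ and $H=\ln n$.

Consider one wave with durations $s_i$, followed by a constant control $u$. Put $Q_i=\prod_{j<i}(1-e^{-s_j})$ and $N_i=n-i+1$. The molecule is left in pool $i$ with probability $Q_ie^{-s_i}$, and it then needs a mean time $\sum_{j\geq i}1/u_j\geq N_i^2$. No product is formed during the first $n-1$ phases. Thus
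\[
\tau\geq\sum_{i<n}\big(s_i+Q_ie^{-s_i}N_i^2\big).
\]
In particular $\tau\geq(1-Q_i)N_i^2$ for every $i$. We may assume $\tau\leq3n\ln n$. For large $n$ we then have $Q_i\geq1/2$ whenever $N_i\geq n^{2/3}$. Each such index contributes at least $\ln(N_i^2/2)$ to the sum, so $\tau\geq(2-o(1))\,n\ln n$. Conversely, $s_i=2\ln n$ and $u_i=1/n$ give $\tau\leq2n\ln n+n$. \qed

\section{Proof of Theorem \ref{thm:dyn}}\label{app:dyn}

Put
\[
G=L(1+H)=\sum_i\ell_i\ln(e/p_i),\qquad V=\sqrt{\tau_cD}=\sum_i\sqrt{\ell_iD}.
\]
By \eqref{eq:const},
\begin{align}
DG/V^2=G/\tau_c\leq(1+H)e^{-H}\leq1.\label{eq:GV}
\end{align}

\subsection*{Lower bounds}

Solutions of \eqref{eq:enz} take values in $\mathcal U$, so Theorem \ref{thm:entropy} gives $\tau_D^*\geq L(H+\gamma)\geq G/2$.

For a second bound, fix a program of finite cost and a time $t<V$. Let $\bar u_i=D^{-1}\int_0^tr_i$. Then $u_i\leq\bar u_i$ on $[0,t]$, and $D\sum_i\bar u_i\leq t$. The numbers $\mu_i=(2\sqrt{\ell_iD}-D\bar u_i)^+$ satisfy
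\[
\mu_i\bar u_i\leq\ell_i,\qquad \sum_i\mu_i-t\geq2(V-t),\qquad \sum_i\mu_i^2\leq4LD.
\]
Let $X_i$ be the variables in property (b). On the event $T\leq t$ we have $\ell_iX_i\leq\bar u_i(T_i-T_{i-1})$, and hence $\sum_i\mu_iX_i\leq t$. By \eqref{eq:mgf}, for every $\theta>0$,
\[
\Prob(T\leq t)\leq\exp\big(-2\theta(V-t)+2\theta^2LD\big).
\]
The choice $\theta=(V-t)/(2LD)$ gives the bound $\exp(-(V-t)^2/(2LD))$. Integrating over $t$ and using $V^2/(LD)\geq e^H$, we find
\begin{align}
\tau_D^*\geq V\int_0^1\Big(1-\exp\big(-e^Hy^2/2\big)\Big)\,dy.\label{eq:Vlow}
\end{align}
The integral is at least $\int_0^1(y^2/2-y^4/8)\,dy>1/8$, and it tends to $1$ as $H\to\infty$. This proves the lower bounds in \eqref{eq:dyn}, (a) and (b).

\subsection*{Sequential programs}

Fix $0<\varepsilon\leq1/2$ and define
\[
\nu=\ln(2/\varepsilon)>1,\qquad K=\frac{2\nu e^{3\varepsilon}}{1-e^{-\varepsilon}},\qquad \delta=\min\big(\varepsilon D,\sqrt{DG}\big),
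\]
\[
s_i=e^{2\varepsilon}\sqrt{\ell_iD}+K\frac D\delta\,\ell_i\ln\frac e{p_i},\qquad t_i=s_1+\cdots+s_i,\qquad t_0=0.
\]
Set $r_i=1$ on $[t_{i-1},t_i)$. For $t$ in the window $[t_{i-1}+\delta,\,t_i+2\delta]$, the interval $[t-3\delta,t]$ meets $[t_{i-1},t_i]$ in a length of at least $\min(s_i,\delta)$. By \eqref{eq:enz}, clock $i$ has intensity at least $1/\mu_i$ throughout this window, where now
\[
\mu_i=\frac{e^{3\varepsilon}\ell_iD}{\min(s_i,\delta)}.
\]

Compare the molecule with one that does not attempt reaction $i$ before the window opens, and then reacts at rate $1/\mu_i$. Its passage times satisfy
\[
T_i'=\max(T_{i-1}',\,t_{i-1}+\delta)+\mu_iX_i,\qquad T_0'=0.
\]
By thinning the clocks inside the windows, the two can be coupled so that $T\leq T_n'$ whenever $T_i'\leq t_i+2\delta$ for all $i$. With $\Delta_l=\mu_lX_l-s_l$, the recursion gives
\[
T_i'-t_i-\delta=\max_{j\leq i}\,(\Delta_j+\cdots+\Delta_i).
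\]

\begin{fact}\label{f:lindley}
With probability at least $1-\varepsilon$, no sum of consecutive terms $\Delta_l$ exceeds $\delta$.
\end{fact}

\pf If $s_i>\delta$, then $s_i/\mu_i\geq\nu\ln(e/p_i)$, so $\Prob(\Delta_i>0)\leq(p_i/e)^\nu\leq\varepsilon p_i$. Outside these events, deleting such indices can only increase the sums. We delete them. The remaining indices satisfy
\[
\mu_i\leq e^{-\varepsilon}s_i,\qquad \mu_i\leq\frac{e^{3\varepsilon}\delta}{K\ln(e/p_i)}.
\]

Fix a remaining index $i$ and put $\theta=(1-e^{-\varepsilon})/\mu_i$. For every remaining $l$ with $\mu_l\leq\mu_i$, \eqref{eq:mgf} gives
\[
\E e^{\theta\Delta_l}\leq\exp(\theta\mu_le^{\varepsilon}-\theta s_l)\leq1.
\]
Consider the sums of consecutive remaining terms that contain $i$ and in which $\mu_i$ is the largest of the $\mu_l$. If one of them exceeds $\delta$, then its part up to $i$ or its part after $i$ exceeds $\delta/2$. Apply \eqref{eq:maximal} in each direction, stopping before the first index with $\mu_l>\mu_i$. The probability of this event is at most
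\[
2e^{-\theta\delta/2}\leq2(p_i/e)^\nu\leq\varepsilon p_i.
\]
Summing over all indices, deleted or not, proves the claim. \qed

Thus $T\leq t_n+2\delta$ with probability at least $1-\varepsilon$. Repeat the program with period $t_n+2\delta$. By property (c), leftover enzyme and earlier progress of the molecule can only help. Each period therefore succeeds with conditional probability at least $1-\varepsilon$. Since $DG/\delta\leq G/\varepsilon+\sqrt{DG}$, this sequential program satisfies
\begin{align}
\tau\leq\frac1{1-\varepsilon}\Big(e^{2\varepsilon}V+\frac K\varepsilon\,G+(K+2)\sqrt{DG}\Big).\label{eq:sequp}
\end{align}
The constant $K$ depends only on $\varepsilon$. Taking $\varepsilon=1/2$ and using \eqref{eq:GV} proves the upper bound in \eqref{eq:dyn}. In case (a), $G=o(V)$ by assumption and $\sqrt{DG}=o(V)$ by \eqref{eq:GV}. Passing to the limit in \eqref{eq:sequp} and then letting $\varepsilon\to0$ proves (a).

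\subsection*{Fast turnover}

Split the pathway greedily into groups of consecutive reactions, extending a group for as long as its sum of $\sqrt{\ell_i}$ stays at most $\sqrt D$. A reaction with $\ell_i>D$ forms a group by itself. Any two adjacent groups have a combined sum above $\sqrt D$, so there are at most $2V/D+1$ groups. Fix $0<\varepsilon\leq1/2$ and redefine
\[
s_i=\frac{\ell_i}{(1-\varepsilon)^2}\ln\frac1{\varepsilon p_i}+\frac{\sqrt{\ell_iD}}{\varepsilon^2},\qquad \mu_i=\frac{\ell_i}{s_i}.
\]

Treat the groups in order. For a group in which the $s_i$ sum to $S$, set $r_i=s_i/S$ on the group for a time $S+D$. At time $t$ into this phase, $u_i\geq r_i(1-e^{-t/D})$, and the common factor $1-e^{-t/D}$ has integral at least $S$ over the phase. By property (c) and a change of time, a molecule in the group fails to leave it during the phase with probability at most $\Prob(\sum_l\mu_lX_l>1)$, where the sum runs over the group.

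Let $i$ maximize $\mu_l$ in the group. For a group of one reaction this probability is $e^{-1/\mu_i}\leq\varepsilon p_i$. For any other group $\sum_l\mu_l\leq\varepsilon^2$. Then \eqref{eq:mgf} with $\theta=(1-\varepsilon)/\mu_i$ bounds the probability by
\[
\exp\Big(-\theta+\frac\theta\varepsilon\sum_l\mu_l\Big)\leq\exp\big(-(1-\varepsilon)^2/\mu_i\big)\leq\varepsilon p_i.
\]
One pass through all groups thus succeeds with probability at least $1-\varepsilon$. Repeating it gives
\[
\tau_D^*\leq\frac1{1-\varepsilon}\Big(\frac{L\,(H+\ln(1/\varepsilon))}{(1-\varepsilon)^2}+(\varepsilon^{-2}+2)V+D\Big).
\]
In case (b) we have $V=o(LH)$, and $D\leq V^2/G=o(LH)$ by \eqref{eq:GV}. Passing to the limit and then letting $\varepsilon\to0$ proves (b). \qed

\end{document}
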